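# Sharp Large Deviations for Optimal Adaptive Allocation among Regularly Varying Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A budget of order $n$ is spent sequentially on finitely many systems whose scores have regularly varying tails of index greater than one. We ask how small an adaptive policy can make the probability that a uniformly continuous functional of the scaled path of scores exceeds a given level. Under a mild condition on the slowly varying factors, and for all but countably many levels, the minimum either decays faster than every power of $n$ or is asymptotic to a positive constant times a product of big-jump probabilities. A deterministic game identifies the product, and a finite recursion of deterministic control problems gives the constant. For power tails satisfying a second-order condition, a policy that estimates the means and tails from $O(\sqrt n)$ pilot replications attains these asymptotics, constant included. As an application, we consider selecting the best of several long runs from a partial reading, with a small indifference zone. When only the right tails are heavy, we obtain explicit asymptotics for the optimal probability of false selection.

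## 1 INTRODUCTION

Consider $d$ heavy-tailed systems and a budget of order $n$ replications, to be spent one replication at a time. A policy chooses the next system in the light of all earlier scores. Some outcomes of the experiment are declared failures. For instance, a poor system may be selected, or an accumulated cost may cross a threshold. We want the smallest probability of failure that any policy can achieve, up to a factor $1+o(1)$.

Blanchet, Liu and Zwart (2008) studied one problem of this kind, selection by sample means with sample sizes fixed in advance. Their paper puts forward two ideas. One is that heavy-tailed allocation should be judged by exact asymptotics, since the logarithmic estimates of Broadie, Han and Zeevi (2007) hide its effect. The other is that the optimal allocation depends on few parameters, so it may be learnable where the light-tailed allocation of Glynn and Juneja (2004) is not. They supported the second idea with a simulation. We prove general forms of both ideas, for all adaptive policies and for path-dependent objectives that may require any number of big jumps.

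First, we give upper and lower bounds on the minimal probability of any Borel failure set, for regularly varying tails of index greater than one (Theorem 2). The upper bound uses policies that follow a fixed schedule and revise it only after a big jump.

Second, suppose that failure means that a uniformly continuous functional exceeds a level, and that ratios of products of the tails have limits. Then the bounds agree at all but countably many levels (Theorem 3). The order of decay is that of the most likely budget of jumps with which an opponent defeats every strategy in a deterministic game.

Third, for power tails with a second-order condition, ignorance of the distributions costs only a factor $1+o(1)$ at those levels whenever the decay is polynomial (Theorem 4). The policy uses $O(\sqrt n)$ additional replications and solves a dynamic program. We make no claim about its computing time.

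The closest earlier results concern a fixed process. Rhee, Blanchet and Zwart (2019) found sharp multiple-jump asymptotics for the paths of an uncontrolled regularly varying random walk. When $d=1$, our recursion unrolls into their jump integrals. Weighted counts of jumps also govern the queueing networks of Chen et al. (2019) and the jumping fluid models that Sharifnassab and Tsitsiklis (2021) use to analyze the Max-Weight policy. Optimal control with heavy tails has been analyzed in particular ruin models; see Schmidli (2005). We know of no earlier general theorem for the minimum over policies.

The application to ordinal optimization needs a word of explanation. If the target is the smallest expected score and any estimator is allowed, robust estimators make the error smaller than every power of $n$ (Kagrecha, Nair and Jagannathan 2022). We take as target the smallest realized average of a long run, as in racing over a finite data set (Maron and Moore 1994, Chen and Ghahramani 2016). An unread jump then changes the correct answer, and no estimator can remove its effect.

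Section 2 recalls the static and light-tailed theories, and Section 3 sets up the model. Section 4 proves the main theorems. Section 5 treats unknown parameters, and Section 6 contains the application.

## 2 STATIC ALLOCATION AND LIGHT-TAILED SYSTEMS

Suppose that the means satisfy $\mu_1<\mu_2\le\dots\le\mu_d$, that system $i$ receives $n_i\to\infty$ replications, and that the smallest sample mean is selected. Let $G_1$ be the right tail of system 1, and let $G_i$ be the left tail of system $i\ge2$. For regularly varying tails, Blanchet, Liu and Zwart (2008) show that the probability of false selection satisfies
$$PFS\sim n_1G_1\big(n_1(\mu_2-\mu_1)\big)+\sum_{i\ge2}n_iG_i\big(n_i(\mu_i-\mu_1)\big).$$
Each term describes one jump, and the optimization is finite dimensional.

With light tails, the optimal static exponent depends on entire moment generating functions (Glynn and Juneja 2004). For three or more systems from a one-parameter exponential family, no procedure attains it on every instance (Goldberger 2026, extending Degenne 2023). For known light-tailed dynamics there is a control theory. Dupuis and Kushner (1989) identify the exponential rate of a minimal escape probability with the value of a differential game. Our game is a heavy-tailed counterpart of theirs.

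One cannot simply minimize a fixed-policy limit theorem. The optimal policy changes with $n$ and may depend discontinuously on the data. It might also be vulnerable during only $o(n)$ steps, or to a vanishing set of jump sizes, and so produce an intermediate order of decay. Theorem 3 shows that such orders can occur only at exceptional levels.

## 3 BASIC RESULTS FOR CONTROLLED REGULARLY VARYING RANDOM WALKS

The systems are partitioned into groups. Group $g$ must be simulated exactly $b_gn$ times, where $b_g$ is a positive integer, and $B=\sum_g b_g$. With one group the budget is split freely, while several groups express side constraints. At each of the $Bn$ steps, a *policy* picks a system from a group that is not yet exhausted. The choice is a measurable function of the past and of independent randomization.

A replication of system $i$ reveals an independent copy of a triple $(Y_i,\xi_i,\kappa_i)$. Its score is the Euclidean vector
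$$X_i=Y_i+\xi_iv_{\kappa_i},\qquad \mu_i=EX_i .$$
Here $Y_i$ has moments of all orders, $\xi_i\ge0$, the *type* $\kappa_i$ lies in a finite set $K_i$, and the $v_k$ are fixed vectors. If $K_i$ is empty, then $X_i=Y_i$. The $K_i$ are disjoint, their union $K$ is nonempty, and $i(k)$ denotes the system that owns type $k$. We assume throughout that
$$G_k(x)=P(\kappa_{i(k)}=k,\ \xi_{i(k)}>x)=L_k(x)x^{-\alpha_k},\qquad \alpha_k>1,$$
with $L_k$ slowly varying. This covers every scalar score each of whose two tails is either of this form or has all moments. Extra coordinates can record each system's count and sum separately.

Put $\lambda_k=nG_k(n)$, and let $\nu_k$ be the measure on $(0,\infty)$ with $\nu_k(x,\infty)=x^{-\alpha_k}$. For a vector $j$ of nonnegative integers indexed by $K$, write $|j|=\sum_kj_k$ and call $\lambda^j=\prod_k\lambda_k^{j_k}$ a *monomial*.

Let $Z_n(t)$ be $1/n$ times the sum of the first $\lfloor nt\rfloor\wedge Bn$ scores. We regard $Z_n$ as an element of the Skorokhod space $\mathbb D$ on $[0,B+1]$, with the $J_1$ metric. For Borel $A\subset\mathbb D$, define
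$$V_n(A)=\inf_{\text{policies}}P(Z_n\in A).$$
The interior of $A$ is $A^\circ$, and its open $\varepsilon$-neighborhood is $A^\varepsilon$.

We next define the limiting objects.

- An *allocation* on $[0,t]$ is a vector $T$ of nonnegative nondecreasing functions with $\sum_iT_i(s)=s$ and $\sum_{i\in g}T_i(t)\le b_g$.
- A *history* $h$ consists of an allocation on $[0,t]$ and jumps $(t_q,k_q,x_q)$, $q\le r$, with $0<t_1<\dots<t_r=t$ and $x_q>0$. The vector $j(h)$ counts its jumps by type. The empty history $\emptyset$ has $t=r=0$.
- A *plan* at $h$ is an extension $T$ of its allocation to $[0,B]$. If no further jump occurs, the plan produces the path
$$z_{h,T}(s)=\sum_i\mu_iT_i(s\wedge B)+\sum_{q:\,t_q\le s}x_qv_{k_q}.$$
- For $s\in(t,B]$, the *successor* $h_T(s,k,x)$ is obtained by following $T$ until time $s$ and adding the jump $(s,k,x)$.

A history or plan is *lattice* if it uses a single system in each interval $((\ell-1)/n,\ell/n]$ and its jump times are multiples of $1/n$.

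Given $\varepsilon>0$, put $\delta=\varepsilon^2$. In the actual experiment, step $\ell$ records the jump $(\ell/n,\kappa,\xi/n)$ if $\xi>\delta n$. The *skeleton* $\hat Z_n$ is the path $z_{h,T}$ formed from the recorded jumps and the realized allocation. Below, $c$ and $c'$ denote positive constants that do not depend on $n$ or $\varepsilon$.

**Lemma 1** *For every $\gamma>0$ there is $\varepsilon_0>0$ such that $P(\|Z_n-\hat Z_n\|_\infty>\varepsilon)=o(n^{-\gamma})$, uniformly over policies and over $1/\log n\le\varepsilon\le\varepsilon_0$.*

*Proof.* Draw $Bn$ replications of each system in advance. For every policy, $n\|Z_n-\hat Z_n\|_\infty$ is at most a constant times the sum of the following terms:

- $1+n\sum_iE[\xi_i;\xi_i>\delta n]$;
- the maximal centered partial sums of the $Y_i$;
- the maximal centered partial sums of the variables $\xi_{i(k)}1\{\kappa_{i(k)}=k,\ \xi_{i(k)}\le\delta n\}$.

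Fix $p\in(1,2]$ below all the $\alpha_k$. The first term is $O(1+n(\delta n)^{1-p})=o(\varepsilon n)$. By the Doob and Marcinkiewicz–Zygmund inequalities, terms of the second kind exceed $c\varepsilon n$ with probability $O((\varepsilon\sqrt n)^{-q})$ for every $q$.

For the rest we use Bennett's maximal inequality. For independent centered variables bounded by $M$, with total variance at most $v$, some partial sum exceeds $y$ in modulus with probability at most $2(ev/(My))^{y/M}$. Take $M=\delta n$, $v=O(n(\delta n)^{2-p})$ and $y$ proportional to $\varepsilon n$. The bound becomes $2(c\varepsilon^{1-2p}n^{1-p})^{c'/\varepsilon}$, which suffices if $\varepsilon_0$ is small. ■

We also use Fatou's lemma for varying measures (Feinberg, Kasyanov and Zadoianchuk 2014). If finite measures $m_n$ converge weakly to $m$ on a metric space, and the $f_n\ge0$ are Borel, then
$$\liminf_n\int f_n\,dm_n\ \ge\ \int\liminf_{n\to\infty,\ y'\to y}f_n(y')\,m(dy).\tag{1}$$

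## 4 ANALYSIS OF THE MINIMAL PROBABILITY OF FAILURE

Call a sequence $\sigma_n$ a *scale* if $\sigma_n\ge n^{-\gamma}$ for some $\gamma>0$ and all large $n$, and if all the limits
$$w(j)=\lim_n\lambda^j/\sigma_n\in[0,\infty]$$
exist. Fix an integer $J$ with $J\min_k(\alpha_k-1)>\gamma$. Then $w(j)=0$ for $|j|\ge J$. Also, if $w(j)<\infty$, then adding any jump to $j$ makes $w$ zero.

For a nonnegative function $f$ of histories, put
$$\mathcal L_Tf(h)=\sum_k\int_{(t,B]\times(0,\infty)}f\big(h_T(s,k,x)\big)\,dT_{i(k)}(s)\,\nu_k(dx).$$
These are outer integrals, so $f$ need not be measurable. The phrase "almost every successor" refers to the same measures.

Define $C(h;A)=0$ if $w(j(h))=0$, and otherwise
$$C(h;A)=\inf_T\Big\{w(j(h))\,1\{z_{h,T}\in A\}+\mathcal L_TC(\cdot\,;A)(h)\Big\},\tag{2}$$
with $\infty\cdot0=0$. The recursion has depth at most $J$. Write $C(A)=C(\emptyset;A)$.

The game is defined in the same way. Let $\mathcal J$ be a finite set of count vectors, representing what the opponent can afford. A history $h$ is *$\mathcal J$-safe for $A$* if either

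- $j(h)\notin\mathcal J$, or
- some plan $T$ has $z_{h,T}\notin A$, and almost every successor under $T$ is $\mathcal J$-safe for $A$.

Put $\mathcal J_\infty=\{j:w(j)=\infty\}$ and $\mathcal J_+=\{j:w(j)>0\}$. Backward induction in (2) shows that $C(h;A)<\infty$ implies that $h$ is $\mathcal J_\infty$-safe for $A$.

**Theorem 2** *For every Borel set $A$ and every scale,*
$$C(A^\circ)\le\liminf_n\frac{V_n(A)}{\sigma_n}\le\limsup_n\frac{V_n(A)}{\sigma_n}\le\inf_{\eta>0}C(A^\eta).\tag{3}$$
*Moreover:*

*(i) the upper limit is finite if $\emptyset$ is $\mathcal J_\infty$-safe for some $A^\eta$;*

*(ii) the lower limit is positive unless $\emptyset$ is $\mathcal J_+$-safe for $A^\circ$.*

The proof uses dynamic programming from jump to jump, as for piecewise deterministic processes (Davis 1993). The lower bound uses the relaxed limits of Barles and Perthame (1987).

*Proof.* **Step 1: a policy.** Fix a small $\varepsilon$, and put $\delta=\varepsilon^2$ and $\theta=e^{-1/\varepsilon}$. Cut $(\delta,1/\theta]$ into $\lceil\theta^{-2}\rceil$ equal cells, each of length at most $\theta$, and add the far cell $(1/\theta,\infty)$. For a cell $\Delta$, let $p_{k\Delta}=P(\kappa_{i(k)}=k,\ \xi_{i(k)}/n\in\Delta)$.

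The policy takes approximations $\hat\mu_i$ and $\hat p_{k\Delta}$ as inputs. We suppose that
$$B\max_i|\hat\mu_i-\mu_i|\le\varepsilon,\qquad(1-\theta)p_{k\Delta}\le\hat p_{k\Delta}\le(1+\theta)\frac{\lambda_k\nu_k(\Delta)}n,\tag{4}$$
$$n\theta^3\ge1,\qquad\lambda^j/\sigma_n\le w(j)+\theta\quad\text{for }|j|\le J.\tag{5}$$

Consider the following pessimistic model. A step of system $i$ produces a jump of type $k\in K_i$ in cell $\Delta$ with probability $\hat p_{k\Delta}$. An opponent then chooses its size within $\Delta$. Failure means that the skeleton, computed with $\hat\mu$ in place of $\mu$, lies in $A^{3\varepsilon}$.

Let $U(h)$ be the minimax probability of failure from a lattice history $h$, computed by backward induction over the steps. The values are lower semicontinuous in the jump sizes. Indeed, the terminal indicator has this property, and suprema, finite positive combinations and finite minima preserve it. Choosing the first minimizing system therefore defines a measurable policy. It follows a fixed schedule between jumps.

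Apply this policy in the actual experiment. If the true cell probabilities were $\hat p$, the skeleton would fail with probability at most $U(\emptyset)$. On outcomes with fewer than $J$ jumps, the likelihood ratio of $p$ against $\hat p$ is at most
$$(1-\theta)^{-J}\Big(1-\sum_{k,\Delta}\hat p_{k\Delta}\Big)^{-Bn}=(1-\theta)^{-J}(1+o(1)).$$
The probability of $J$ or more jumps is at most $(Bn\sum_kG_k(\delta n))^J=o(\sigma_n)$. Both estimates use $\varepsilon\ge1/\log n$, which follows from (5). Together with Lemma 1, they give
$$P(Z_n\in A)\le(1+o(1))(1-\theta)^{-J}U(\emptyset)+o(\sigma_n),\tag{6}$$
uniformly over small $\varepsilon$ and inputs satisfying (4) and (5).

**Step 2: comparison with the recursion.** Let $A'\supset A^{5\varepsilon}$. In this step, "safe" means $\mathcal J_\infty$-safe for $A'$, and $C(h)=C(h;A')$. Put $\rho_r=12^r\theta$.

Let $h'$ be a lattice history with allocation $T'$ on $[0,t']$. Let $h$ be a history with allocation $T$ on $[0,t]$ and the same sequence of $r$ types. Call them *close* if:

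- corresponding jump times and sizes differ by at most $\rho_r$;
- $\sup_s|T'(s\wedge t')-T(s\wedge t)|_1\le\rho_r$;
- every group exhausted in $h$ is exhausted in $h'$.

Write $\tilde U(h')=\lambda^{j(h')}U(h')/\sigma_n$, $\Lambda=\sum_k\delta^{-\alpha_k}$ and $H_r=(c_0\Lambda)^{J-r}$, where $c_0$ is a large constant. We claim that, if $h'$ and $h$ are close, $r\le J$ and $h$ is safe, then
$$\tilde U(h')\le\min\{H_r,\ C(h)+H_r\theta\}.\tag{7}$$

If $w(j(h))=0$, this follows from $U\le1$ and (5). That case includes $r=J$, and we proceed by backward induction on $r$.

Choose a plan $T$ at $h$ such that almost every successor is safe, and such that $z_{h,T}\notin A'$ if $w(j(h))=\infty$. If $C(h)<\infty$, take a plan whose value in (2) is at most $C(h)+\theta$. Such a plan has both properties.

We imitate $T$ on the lattice. Split $[t,B]$ into at most $B/\theta+d+1$ intervals of length at most $\theta$, including among the endpoints every time at which $T$ exhausts a group. Let $\tau_{ie}$ be the increment of $T_i$ over interval $e$. Let $R_g$ and $R'_g$ be the unused parts of $b_g$ in $h$ and $h'$.

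For $i\in g$, round the numbers $n\tau_{ie}R'_g/R_g$ up or down to integers $n_{ie}$ with total $nR'_g$. If $R_g=0$, then $R'_g=0$, and we take $n_{ie}=0$. Thus $n_{ie}>0$ implies $\tau_{ie}>0$, and (5) gives
$$\sum_{i,e}|n_{ie}/n-\tau_{ie}|\le\rho_r+\theta\le2\rho_r.\tag{8}$$
Extend $T'$ by executing the blocks $e=1,2,\dots$ in order, where block $e$ uses system $i$ exactly $n_{ie}$ times.

For a time $s'$ in block $e$ and a time $s$ in interval $e$, we have
$$|T'(s')-T(s)|_1\le\rho_r+2\rho_r+\theta\le4\rho_r .$$
Summing coordinates gives $|s'-s|\le4\rho_r$. Allocations are 1-Lipschitz, so $\sup_s|T'(s)-T(s)|_1\le8\rho_r$. This has two consequences.

(a) The piecewise linear time change that matches the jump times shows that $z_{h',T'}$ is within $c\theta\le\varepsilon$ of $z_{h,T}$. Hence, if $z_{h,T}\notin A'$, the plan $T'$ succeeds in the pessimistic model when no further jump occurs.

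(b) Let step $\ell$ belong to block $e$. Then $h'_{T'}(\ell/n,k,x')$ is close to $h_T(s,k,x)$ whenever $s$ is interior to interval $e$ and $|x-x'|\le\theta$. The stopped allocations differ by at most $12\rho_r=\rho_{r+1}$. A group exhausted at $s$ was already exhausted at the start of interval $e$, so $T'$ exhausts it before block $e$.

Suppose that $n_{i(k)e}>0$. Let $\tilde U_{ek\Delta}$ be the supremum of $\tilde U(h'_{T'}(\ell/n,k,x'))$ over $\ell$ in block $e$ and $x'\in\Delta$. For each $x'$, the pairs $(s,x)$ in (b) have positive measure, so one of them gives a safe successor. By induction,
$$\tilde U_{ek\Delta}\le H_{r+1}.$$
Thus safety against almost every jump controls every lattice jump, including those in the far cell. For a bounded cell, induction also gives
$$\tilde U_{ek\Delta}\le C\big(h_T(s,k,x)\big)+H_{r+1}\theta$$
for all $s$ interior to $e$ and all $x\in\Delta$. This is trivial when the successor is unsafe, since $C$ is then infinite.

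Follow $T'$ until the next jump, and play optimally afterwards. By (a), (4) and (5),
$$\tilde U(h')\le\big(w(j(h))+\theta\big)1\{z_{h,T}\in A'\}+(1+\theta)\Sigma,\qquad \Sigma=\sum_{e,k,\Delta}\frac{n_{i(k)e}}n\,\nu_k(\Delta)\,\tilde U_{ek\Delta}.$$
The first term is bounded by a constant, by the choice of $T$. Also $\Sigma\le B\Lambda H_{r+1}$. The far cell has $\nu_k$-measure at most $\theta$, so (8) gives
$$\Sigma\le\mathcal L_TC(h)+\big(B\Lambda\theta+B|K|\theta+2\rho_r\Lambda\big)H_{r+1}.$$
These bounds prove (7) when $c_0$ is large.

**Step 3: the upper bounds.** Take $\hat\mu=\mu$, $\hat p=p$, $A'=A^\eta$ and a small fixed $\varepsilon\le\eta/5$. By regular variation, (4) and (5) hold for large $n$. Apply (6), and (7) with $h=h'=\emptyset$. The bound $H_0$ proves (i). Since $H_0$ is polynomial in $1/\varepsilon$, we have $H_0\theta\to0$ as $\varepsilon\to0$. This proves the last inequality in (3).

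**Step 4: the lower bounds.** Now take $\varepsilon_n=1/\log n$ and $\delta_n=\varepsilon_n^2$. Let $A_n$ be the set of paths at distance more than $\varepsilon_n$ from the complement of $A$. Let $W_n(h)$ be the minimal probability that $\hat Z_n\in A_n$, starting from a lattice history $h$. By Lemma 1,
$$V_n(A)\ge W_n(\emptyset)-o(\sigma_n).$$

Given the entire past, the law of the next step of the skeleton depends only on the chosen system. Backward induction therefore shows that $W_n$ is Borel and is attained by a nonrandomized policy that looks only at past choices and recorded jumps. Until the next jump, this policy follows some lattice plan $T$. The probability of no further jump is at least
$$\pi_n=1-Bn\sum_kG_k(\delta_nn)\to1 .$$

Put $u_n(h)=\lambda^{j(h)}W_n(h)/\sigma_n$ and $\nu_k^n(x,\infty)=G_k(nx)/G_k(n)$. Conditioning on the next jump gives
$$\frac{u_n(h)}{\pi_n}\ge\frac{\lambda^{j(h)}}{\sigma_n}1\{z_{h,T}\in A_n\}+\sum_k\int_{(t,B]\times(\delta_n,\infty)}u_n\Big(h_T\big(\tfrac{\lceil ns\rceil}n,k,x\big)\Big)\,dT_{i(k)}(s)\,\nu_k^n(dx).\tag{9}$$

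Write $h_n\to h$ if the types agree, the jump times and sizes converge, and the stopped allocations converge uniformly. Let $u(h)$ be the infimum of $\liminf u_n(h_n)$ over all subsequences of $n$ and all lattice histories $h_n\to h$.

Suppose that $u(h)<\infty$. A diagonal argument gives a sequence $h_n\to h$ with $u_n(h_n)\to u(h)$. By the Arzelà–Ascoli theorem, we may assume that the associated plans $T^n$ converge uniformly to a plan $T$ at $h$. Then $z_{h_n,T^n}\to z_{h,T}$ in $\mathbb D$. If the limit lies in $A^\circ$, these paths eventually lie in $A_n$.

For $\eta>0$, the measures $dT^n_{i(k)}\times\nu_k^n$ converge weakly to $dT_{i(k)}\times\nu_k$ on $[t+\eta,B]\times[\eta,\infty)$. Moreover, if $(s_n,x_n)\to(s,x)$, the successors in (9) converge to $h_T(s,k,x)$. Applying (1) and letting $\eta\downarrow0$, we obtain
$$u(h)\ge w(j(h))\,1\{z_{h,T}\in A^\circ\}+\mathcal L_Tu(h).\tag{10}$$

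Backward induction in (10) gives $u(h)\ge C(h;A^\circ)$. It also shows that $u(h)=0$ makes $h$ $\mathcal J_+$-safe for $A^\circ$. Indeed, if $j(h)\in\mathcal J_+$, the plan $T$ must avoid $A^\circ$, and almost all its successors have $u=0$. Since $u(\emptyset)=\liminf W_n(\emptyset)/\sigma_n$, this proves (ii) and the first inequality in (3). ■

To obtain exact asymptotics, we use the following condition.

**(R)** The ratio of any two monomials has a limit in $[0,\infty]$.

It holds if all the tails are asymptotically proportional, if each $L_k$ is asymptotic to a constant times a power of the logarithm, or if the numbers $\alpha_k-1$ are rationally independent.

Only finitely many monomials exceed a given power of $1/n$. Under (R), their orders of magnitude can therefore be listed with representatives
$$1=\sigma^{(0)}_n\gg\sigma^{(1)}_n\gg\cdots,$$
each of which is a scale. Let $C_r$ be the constant (2) for the scale $\sigma^{(r)}$, and put $\mathcal J_r=\{j:\lambda^j\gg\sigma^{(r)}_n\}$.

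**Theorem 3** *Assume (R). Let $\Phi:\mathbb D\to\mathbb R$ be uniformly continuous, and put $A_a=\{\Phi>a\}$. For all but countably many $a$, the two ends of (3) agree for every scale $\sigma^{(r)}$, and the following alternative holds.*

*(a) If $\emptyset$ is $\mathcal J_r$-safe for $A_a$ for every $r$, then $V_n(A_a)=o(n^{-\gamma})$ for every $\gamma$.*

*(b) Otherwise, let $r$ be the least integer for which $\emptyset$ is not $\mathcal J_{r+1}$-safe for $A_a$. Then*
$$V_n(A_a)\sim C_r(A_a)\,\sigma^{(r)}_n,\qquad 0<C_r(A_a)<\infty.$$

*Proof.* For each $r$, the function $a\mapsto C_r(A_a)\in[0,\infty]$ is nonincreasing. Discard its discontinuities. The levels $a$ at which $\emptyset$ is $\mathcal J_r$-safe form an upward closed set. Discard its infimum, if finite. In all, countably many levels are discarded.

Fix any other $a$. The set $A_a$ is open. By uniform continuity, for each $a'<a$ we have $A_a^\eta\subset A_{a'}$ when $\eta$ is small. Hence both ends of (3) equal $C_r(A_a)$.

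For the scale $\sigma^{(r)}$ we have $\mathcal J_\infty=\mathcal J_r$ and $\mathcal J_+=\mathcal J_{r+1}$. If $\emptyset$ is $\mathcal J_r$-safe at level $a$, then it is so at some level $a'<a$, and the limit is finite by (i). This proves (a). Since $\mathcal J_0$ is empty, it also proves finiteness in (b). Positivity follows from (ii). ■

Some levels must be excluded. Take one centered scalar system with finite positive variance, and $\Phi(z)=z(B+1)$. Then $V_n(A_0)\to1/2$, whereas $C_0$ takes only the values 0 and 1.

## 5 IMPLEMENTATION WITH ESTIMATED PARAMETERS

Blanchet, Liu and Zwart (2008) suggest estimating the tails from a pilot sample. Two things could go wrong. The tails matter at level $n$, far beyond the range of the pilot, and the estimates must fail with a probability much smaller than $V_n(A)$. Both difficulties can be overcome if
$$G_k(x)=c_kx^{-\alpha_k}\big(1+O(x^{-\zeta})\big)\quad\text{for all }k,\text{ with some }c_k,\zeta>0.\tag{11}$$
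Pareto and Student distributions satisfy (11), and (11) implies (R).

**Theorem 4** *Fix the groups, the types, the directions $v_k$ and a Borel set $A$. There is one policy, using $\lceil\sqrt n\rceil$ additional replications of each system that are not counted in $Z_n$, such that*
$$\limsup_n P(Z_n\in A)/\sigma^{(r)}_n\le\inf_{\eta>0}C_r(A^\eta)$$
*for all laws satisfying (11) and all $r$. In particular, let $A=A_a$ with $a$ outside the exceptional set of Theorem 3 for those laws. Then $P(Z_n\in A)\sim V_n(A)$ in case (b), and $P(Z_n\in A)$ decays faster than every power in case (a).*

*Proof.* Let $N=\lceil\sqrt n\rceil$, $N_1=\lceil N^{2/3}\rceil$ and $N_2=\lceil N^{1/3}\rceil$. Let $\hat\mu_i$ be the pilot average of $X_i1\{|X_i|\le N^{1/4}\}$.

For each type $k$ and $q=1,2$, let $y_q$ be the $N_q$-th largest pilot value of $\xi1\{\kappa=k\}$. Let $\hat G_k$ be the power function through the two points $(y_q,N_q/N)$, and compute $\hat p$ from $\hat G_k$. Run the policy of Step 1 with $\varepsilon=1/\log\log n$, so that $\theta=1/\log n$. If the inputs are undefined or are not probabilities, act arbitrarily.

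Put $x_q=(c_kN/N_q)^{1/\alpha_k}$, and let $\chi>0$ be small. By (11), the number of pilot values above $x_q(1\pm n^{-\chi})$ is binomial with mean $N_q(1\mp(\alpha_k+o(1))n^{-\chi})$. Since $N_q\ge n^{1/6}$, Chernoff's bound gives $y_q=x_q(1+O(n^{-\chi}))$ outside an event of probability $O(e^{-n^{c}})$.

The fitted exponent then has error $O(n^{-\chi}/\log n)$, and so
$$\hat G_k(x)=c_kx^{-\alpha_k}\big(1+O(n^{-\chi})\big),\qquad1\le x\le n^2 .$$
Hoeffding's inequality and the polynomially small truncation bias give $|\hat\mu_i-\mu_i|=O(n^{-\chi})$, with an exceptional probability of the same form.

All finite cell endpoints lie in $[\delta,\log n]$, and every cell has $\nu_k$-measure at least $(\log n)^{-c}$. Hence $p_{k\Delta}$ and $\hat p_{k\Delta}$ both equal $\lambda_k\nu_k(\Delta)/n$ up to a polynomially small relative error, and (4) holds.

Condition (5) holds because $\lambda^j/\sigma^{(r)}_n$ converges at a polynomial rate whenever its limit is finite. Finally, $H_0\theta=O((\log\log n)^c/\log n)\to0$. Apply (6) and (7) conditionally on the pilot, with $A'=A^\eta$ for any fixed $\eta$. ■

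## 6 ORDINAL OPTIMIZATION OVER FINITE RUNS

There are now $d\ge2$ independent lists of $n$ scalar scores. The scores in list $i$ are independent copies of $X_i$, with average $\bar X_i$, and $\mu_1<\dots<\mu_d$. A procedure reads at most $\beta n$ scores adaptively, and then selects a list $i$ by any rule. The selection is false if $\bar X_i>\min_l\bar X_l+a$. Let $PFS^*_n$ be the minimal probability of false selection. We assume that, for an integer $m\ge0$,
$$0<a<\min_i(\mu_{i+1}-\mu_i),\qquad m<\beta<m+1\le d.\tag{12}$$

To place this in our model, make each list a group with quota $n$. Add one more group with quota $n$, consisting of $d$ deterministic systems, the $i$-th of which casts a vote for list $i$. Let the path record the scaled number of readings $R$, the sums $S_i$ and the votes $D_i$. For $\omega\in(1/2,1)$, define
$$\Phi(z)=\inf_{t,i}\max\Big\{\omega-D_i(t),\ R(t)-\beta,\ S_i(B+1)-\min_lS_l(B+1)-a\Big\},$$
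and put $A=\{\Phi>0\}$.

At most one list can reach $\omega$ votes, and we say that it is *announced* when it does. Success means announcing an acceptable list within the reading budget. Hence $V_n(A)=PFS^*_n$. The functional $\Phi$ is Lipschitz, so $A^\eta$ is contained in the failure set with parameters $(a-c\eta,\beta-c\eta,\omega+c\eta)$.

The *projected total* of list $i$ is $\mu_i$ plus the signed jumps seen on it so far.

**Corollary 5** *Assume (12) and (R). Suppose that $P(X_i>x)$ is regularly varying with index $-\alpha_i<-1$, and that the left tails have all moments. Then*
$$PFS^*_n\sim\frac{(m+1-\beta)^{m+1}}{(m+1)!}\;I\;\prod_{i=1}^{m+1}nP(X_i>n).$$
*Here, with $\mu_{d+1}=\infty$ and $E_i=(\mu_{m+1}+a-\mu_i,\infty)$,*
$$I=\int_{E_1\times\dots\times E_m}f(x)\prod_{i\le m}\nu_i(dx_i),$$
$$f(x)=\big(\min\{\mu_1+x_1,\dots,\mu_m+x_m,\mu_{m+2}\}+a-\mu_{m+1}\big)^{-\alpha_{m+1}}.$$
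*Under (11), the policy of Theorem 4 attains these asymptotics.*

*Proof.* Use the scale $\lambda_1\cdots\lambda_{m+1}$. The stated constant is continuous in $(a,\beta)$ and does not involve $\omega$. By Theorems 2 and 4, it suffices to show that it equals $C(A)$. Note that
$$\int_{[0,1]^m}\Big(1-\beta+\sum_iu_i\Big)^+du=\frac{(m+1-\beta)^{m+1}}{(m+1)!}.\tag{13}$$

For the upper bound, read lists $1,\dots,m$ in turn. Leave each one when it is finished or when its projected total exceeds $\mu_{m+1}+a$. If some list is finished with total at most $\mu_{m+1}+a$, announce the best such list. This choice is acceptable whatever happens later. Otherwise, read list $m+1$ as far as the budget allows, and announce the smallest projected total.

This strategy can fail only if each of the lists $1,\dots,m+1$ has a jump. Any further jump makes $w$ zero. Suppose that each has exactly one jump, at position $u_i\in(0,1)$ and of size $x_i$. Failure then requires
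$$x_i\in E_i\ \ (i\le m),\qquad u_{m+1}>\beta-\sum_{i\le m}u_i,\qquad x_{m+1}>f(x)^{-1/\alpha_{m+1}}.$$
Inserting the strategy in (2) and using (13) bounds $C(A)$ by the stated constant.

For the lower bound, consider histories $h$ in which list $m+1$ has not been announced, and whose only jumps are one on each list $i$ of a set $Q\subset\{1,\dots,m\}$, at position $u_i$ and of size $x_i\in E_i$. These have $w(j(h))=\infty$, so a plan of finite value must succeed when no further jump occurs. We show by backward induction on $|Q|$ that
$$C(h;A)\ge\int\Big(1-\beta+\sum_{i\le m}u_i\Big)^+f(x)\prod_{i\le m,\ i\notin Q}1\{T_i(t)<u_i<1,\ x_i\in E_i\}\,du_i\,\nu_i(dx_i).\tag{14}$$

If $|Q|=m$, the plan must announce list $m+1$. At that time, a fraction at least $(1-\beta+\sum_iu_i)^+$ of this list is unread. A jump there of size above $f(x)^{-1/\alpha_{m+1}}$ forces failure and has weight one. This gives (14).

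If $|Q|<m$, the plan must announce some other list. Its successors with a jump in $E_i$ on a list $i\le m$, $i\notin Q$, therefore have the same form as $h$. Split the integral in (14) according to which position $u_i$ the plan reaches first. Ties have measure zero, and the pieces are exactly the integrals of (14) over these successors. This completes the induction. Taking $h=\emptyset$ and using (13) finishes the proof. ■

When both tails can be heavy, the game gives the exponent.

**Corollary 6** *Assume (12). Suppose that $P(\pm X_i>x)\sim c_i^\pm x^{-1-\gamma_i^\pm}$, with $c_i^\pm>0$, $0<\gamma_i^+<\infty$ and $\gamma_i^-\ge\gamma_i^+$. The value $\gamma_i^-=\infty$ stands for a left tail with all moments. Put $\Gamma_r=\gamma_1^++\dots+\gamma_r^+$, and let $M_r$ be the $(m+1-r)$-th smallest of*
$$\gamma^+_{r+1},\ \gamma^-_{r+2},\ \dots,\ \gamma^-_d.\tag{15}$$
*Then $PFS^*_n$ is of exact order $n^{-\gamma}$, where $\gamma=\min_{0\le r\le m}(\Gamma_r+M_r)$.*

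*Proof.* Charge $\gamma_i^+$ for an upward jump on list $i$ and $\gamma_i^-$ for a downward one. By parts (i) and (ii) of Theorem 2, it suffices to prove two facts for all parameters satisfying (12): the empty history is safe against total cost below $\gamma$, and it is unsafe against total cost at most $\gamma$.

For safety, start with $r=0$. While $\Gamma_{r+1}<\gamma$, finish list $r+1$. If it showed an upward jump, increase $r$; otherwise leave the loop. Next finish every list $i>r+1$ with $\Gamma_r+\gamma_i^-<\gamma$, and announce the smallest projected total.

Since $\gamma\le\Gamma_{m+1}$, we have $r\le m$. At most $m-r$ entries of (15) are below $\gamma-\Gamma_r$, so at most $m$ lists are read. The opponent has spent at least $\Gamma_r$ and cannot afford a downward jump on an unread list. If the announced list is unread, it is list $r+1$, and an upward jump on it is also unaffordable. The selection is therefore correct.

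For the converse, let $r$ attain the minimum, and choose $\eta\in(0,1)$ with $r\eta<m+1-\beta$. Suppose that $\emptyset$ is safe, and play against the plans that witness safety.

Suppose that the current plan finishes, by the time of its announcement, some list $i\le r$ that has no jump yet. Take the first list so finished, and place on it a large upward jump at a position above $1-\eta$. These choices have positive measure, so we can choose a safe successor. In that successor nothing has been announced, and the other lists $i\le r$ without a jump remain unfinished. After at most $r$ such moves, the plan finishes no such list by its announcement.

If some list $i\le r$ still has no jump, the plan must announce the first such list, which is unfinished. A later large upward jump on it forces failure, at total cost at most $\Gamma_r\le\gamma$.

Otherwise the plan announces list $r+1$, having spent at least $r(1-\eta)$ on the first $r$ lists. It cannot have finished all the $m+1-r$ lists with the smallest entries in (15). A later large jump on an unfinished one, in the direction indicated in (15), forces failure at total cost at most $\Gamma_r+M_r=\gamma$.

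In both cases the final jumps have positive measure, which contradicts safety. ■

**Example 7** Adaptation can improve the power of $n$. Take $d=3$, $2<\beta<3$, $\gamma_i^+=1$ for all $i$, $\gamma_1^-=\gamma_2^-=\infty$ and $\gamma_3^-=5/2$. By Corollary 6, $PFS^*_n$ is of order $n^{-3}$.

A procedure with reading counts fixed in advance leaves a fraction at least $1-\beta/3$ of some list unread. Reveal the other two lists to it for free. Suppose that the unfinished list is 1 or 3. On typical data, selecting list 1 fails through one unread jump with probability at least $cn^{-5/2}$, and any other selection fails with probability tending to one. If the unfinished list is 2, the same reasoning applies after a large upward jump in list 1, and gives $cn^{-2}$. Every static procedure therefore has $PFS\ge cn^{-5/2}$, whatever its selection rule.
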